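# Black Box Identification in the Limit by Randomized Experiment

Claude

*Autonomous unpublished manuscript*

A learner applies inputs to an unknown black box and watches its outputs. The box has memory and cannot be restarted. The learner is to arrive at a program which predicts the result of every experiment still open to it, including those it will never perform. Gold showed that this is possible for finite automata and impossible for primitive recursive boxes.

It is shown here that the impossibility disappears if the learner tosses coins. For every $\varepsilon>0$, one algorithm identifies every primitive recursive box with probability at least $1-\varepsilon$, even if the box is stochastic. Its experiment is universal: applied to any recursive box, it either refutes a given recursive theory or leaves that theory asymptotically correct about all future experiments of all lengths.

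The resources needed are determined exactly. The number $\varepsilon$ cannot be zero, and an oracle can replace the coins if and only if it computes a 1-generic sequence. Both limitations hold already for context-free boxes. Finally, a question which can be answered with $K$ restarts can be answered with none, at the cost of $O(K\log N)$ expected wrong guesses for a class of $N$ boxes. This bound is optimal.

## 1. MOTIVATION: TO LEARN FROM A WORLD THAT REMEMBERS

An informant is not changed by the questions put to it. A parent, a patient or a running program usually is. Each experiment on such a source uses up the situation in which the other experiments could have been made.

Gold (1965; 1967, Section 5) modeled these sources as *black boxes*. Since an early input may close off part of a box forever, he asked only for *weak* identification: the learner must come to know how the box would behave from the present moment on. He found a gap. Primitive recursive languages are identifiable from an informant, and primitive recursive sequences are identifiable by observation. Primitive recursive black boxes are not identifiable at all.

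The learner has no trouble finding a theory which fits everything it will ever see. But the theory may remain wrong about an experiment which is always available and never performed. The question studied here is whether irreversibility really prevents a machine from learning the consequences of its possible actions and, if not, what it costs.

## 2. BLACK BOX IDENTIFICATION MODELS

Appendix II states the terminology and the published theorems which are used. The input and output alphabets $I$ and $O$ are finite, and both contain 0 and 1.

BOXES. A *history* is a string $h=i_1o_1\cdots i_to_t$, of length $|h|=t$. A *box* $b$ assigns a probability distribution $b(\cdot\mid h,i)$ on $O$ to each history $h$ and input $i$. Write $h_s$ for the first $s$ steps of a history or an infinite run, and put

$$b(h)=\prod_{s\le |h|} b(o_s\mid h_{s-1},i_s),\qquad b_h(o\mid g,i)=b(o\mid hg,i).$$

Thus $b_h$ is the box as it stands after $h$.

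A box is *recursive* if its probabilities can be computed to any precision. It is *primitive recursive* if they are rationals given by a primitive recursive function. A class is *enumerable* if it can be listed as $b_1,b_2,\ldots$ with $b_j$ recursive uniformly in $j$. The primitive recursive boxes form an enumerable class.

A box is *deterministic* if its output is a function of the input string. These are Gold's boxes. The *box of a language* $L\subseteq I^*$ outputs 1 when the entire input so far is in $L$, and 0 otherwise. Each class of languages thus gives a class of boxes.

EXPERIMENTS. A *strategy* $\sigma:O^*\to I$ chooses the next input from the previous outputs. An *experiment* $e$ is a strategy together with a finite duration, and $b^e$ is the distribution of its outputs on $b$. Define

$$D(b,b')=\sup_e \operatorname{TV}(b^e,b'^e),$$

where TV is total variation distance. There is no bound on the duration of $e$.

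LEARNERS. A learner is an algorithm which at each time makes a guess and chooses an input. It may be given fair coins or an oracle. It *stalls* if the computation of some move never ends. Stalling counts as failure.

The learner *identifies* $b$ on a run if it does not stall and its guesses settle on one program, for a recursive box $b'$, such that

$$D(b_{h_t},b'_{h_t})\longrightarrow 0. \tag{2.1}$$

When $b$ and $b'$ are deterministic, $D$ is 0 or 1. Then (2.1) says that from some time on the two boxes agree on every continuation, which is weak identification.

The negative results for context-free boxes use only one property of this definition: a run cannot be a success for two deterministic boxes whose future behaviors differ at every time. So they also hold if the learner may name the present box function by a new program at each time.

## 3. BLACK BOX IDENTIFICATION RESULTS

THEOREM 3.1. *For every enumerable class of boxes and every $\varepsilon>0$, there is a coin-tossing learner which stalls with probability at most $\varepsilon$. On every box of the class, it almost surely either stalls or identifies the box, with a final guess belonging to the class.*

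The risk cannot be removed.

THEOREM 3.2. *Suppose a coin-tossing learner stalls with probability zero on every context-free box. Then for each $\eta>0$ there is a context-free box which it identifies with probability less than $\eta$. In particular, no coin-tossing learner identifies every context-free box with probability one.*

The next theorem says exactly what the coins supply.

THEOREM 3.3. *For learners with an oracle $A$ and no coins, the following are equivalent.*

1. *The context-free boxes can be identified.*
2. *Every enumerable class can be identified with probability one.*
3. *$A$ computes a 1-generic sequence.*

*The class of all recursive boxes can be identified with probability one if and only if $A$ computes a 1-generic sequence and is high.*

Table I gives the dividing lines in the following chain of deterministic classes: finite automata, deterministic context-free, context-free, context-sensitive, primitive recursive, recursive. With coins, "identifiable" means that success probability $1-\varepsilon$ is attainable for every $\varepsilon>0$.

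**TABLE I. Dividing lines for black boxes**

| Learner | Largest identifiable class | Smallest unidentifiable class |
|---|---|---|
| No coins | Deterministic context-free | Context-free |
| Coins, no risk of stalling | Deterministic context-free | Context-free |
| Coins | Primitive recursive | Recursive |
| Coins, response times observed | Recursive | None |

Theorem 3.1 is proved in Section 5. The other two theorems and the rest of the table are proved in Appendix I. Section 7 bounds the number of wrong guesses.

## 4. IMPLICATIONS OF THE RESULTS

TO INDUCTIVE INFERENCE. When functions are identified from their values, a learner which succeeds with a fixed probability greater than one half can be replaced by a deterministic one (Pitt, 1989). Table I shows that this fails for black boxes, even for enumerable classes and probabilities arbitrarily near one.

Adleman and Blum (1991) showed that the high oracles are exactly those which identify all recursive functions. Theorem 3.3 shows that experimenting requires an independent ability. There is a high minimal degree (Cooper, 1973), and no minimal degree computes a 1-generic sequence (see Jockusch, 1980). Such an oracle identifies every recursive sequence but not the context-free boxes. A 1-generic oracle recursive in the halting problem is not high, so it has the opposite combination of powers.

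TO ARTIFICIAL INTELLIGENCE. Rivest and Schapire (1993) made identification without restarts efficient for finite automata, given counterexamples. For general stochastic boxes, the theorem of Blackwell and Dubins (1962) gives correct predictions for the strategy actually followed.

The closest work on other strategies is that of Orseau, Lattimore and Hutter (2013), whose information-seeking agent learns to predict the effects of actions it does not take. That agent is defined by a noneffective optimization. Leike and Hutter (2015) obtained finite-horizon versions which are computable from the halting problem. Cohen, Catt and Hutter (2019) obtained almost sure asymptotic optimality for bounded horizons.

The experiment of Section 5 needs no oracle, serves all recursive boxes, and gives almost sure convergence uniformly over all horizons. Only the guessing rule needs the class to be enumerable.

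TO THE DESIGN OF EXPERIMENTS. For a box with memory, it is not enough to choose the inputs independently at random. Consider a box which outputs 1 only at the end of an input string $u0^{|u|+20}$. It can be made to do so after any history, yet under uniformly random inputs the probability that it ever does is at most $2^{-19}$. In Section 5 the coins are used differently. They decide when to stop and search for a refuting experiment.

## 5. A UNIVERSAL EXPERIMENT

A sequence $x\in I^{\mathbb N}$ is *1-generic* if, for every recursively enumerable (r.e.) set $S\subseteq I^*$, either some prefix of $x$ is in $S$ or some prefix of $x$ has no extension in $S$. A string counts as an extension of itself.

List $O^*$ by length and then alphabetically. A strategy is now a sequence over $I$, so it may be 1-generic. That generic inputs can distinguish systems is an idea from control theory, where it was proved for analytic systems (Sussmann, 1979). Here genericity of the strategy must be combined with the randomness of the box.

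Let $W$ be a set of histories. A run *meets* $W$ if some $h_t$ is in $W$. Put $v(h)=1$ if a prefix of $h$ is in $W$. Otherwise let $v(h)$ be the supremum, over all strategies, of the probability that $b$ meets $W$ when continued from $h$.

THEOREM 5.1. *Apply a 1-generic strategy $\sigma$ to a recursive box $b$, and let $W$ be r.e. Almost surely, either the run meets $W$ or $v(h_t)\to0$.*

PROOF. Strategies to be used after different outputs can be chosen independently. Hence for every input $i$,

$$v(h)\ge\sum_o b(o\mid h,i)\,v(hio).$$

So $v(h_t)$ is a bounded supermartingale. It converges almost surely to some $v_\infty$, and $Ev_\infty\le Ev(h_t)$ for every $t$.

Let $u(\tau)$ be the probability of meeting $W$ under the strategy $\tau$, and take a rational $r>u(\sigma)$. A *table of depth* $n$ is the restriction of a strategy to output strings of length less than $n$. Let $S$ consist of the tables, of any depth $n$, under which $W$ is met by time $n$ with probability greater than $r$. This probability can be effectively approximated from below, so $S$ is r.e. Moreover, $u(\tau)>r$ if and only if $\tau$ has a prefix in $S$.

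No prefix of $\sigma$ is in $S$. By genericity, there is a $t$ such that the table of $\sigma$ of depth $t$ has no extension in $S$. Thus $u(\tau)\le r$ for every $\tau$ extending this table. Choose a nearly optimal continuation separately after each of the finitely many histories of length $t$. This shows that the supremum of these $u(\tau)$ is $Ev(h_t)$. Therefore $Ev_\infty\le r$.

Since $r$ was arbitrary, $Ev_\infty\le u(\sigma)$. But $v_\infty=1$ on the runs which meet $W$, and these have probability $u(\sigma)$. So $v_\infty=0$ on almost all other runs. Q.E.D.

THEOREM 5.2. *Apply a 1-generic strategy to a recursive box $b$. Almost surely, every recursive box $b'$ satisfies at least one of*

$$\frac{b'(h_t)}{b(h_t)}\to0,\qquad\qquad D(b_{h_t},b'_{h_t})\to0.$$

PROOF. There are countably many $b'$, so fix one. The ratio $Z_t=b'(h_t)/b(h_t)$ is a nonnegative supermartingale and almost surely has a finite limit $Z$. For each integer $s$ and rational $c$, the set

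$$W_{s,c}=\{h:\ |h|\ge s,\ b'(h)<c\,b(h)\}$$

is r.e. Almost surely Theorem 5.1 holds for all these sets at once. Consider such a run with $Z>0$.

Given $0<\eta<1$, choose a rational $c$ with $(1-\eta)Z<c<Z$. Choose $s$ such that $Z_t>c$ for all $t\ge s$. The run does not meet $W_{s,c}$, so the corresponding $v(h_t)$ tends to 0.

Take $t\ge s$ so large that $c/Z_t>1-\eta$, and perform any experiment after $h_t$. Except with probability at most $v(h_t)$, its history $g$ satisfies $h_tg\notin W_{s,c}$. For such $g$,

$$b'_{h_t}(g)\ \ge\ \frac{c}{Z_t}\,b_{h_t}(g)\ \ge\ (1-\eta)\,b_{h_t}(g).$$

The total variation distance is the sum, over the histories $g$ of this experiment, of the positive part of $b_{h_t}(g)-b'_{h_t}(g)$. It is therefore at most $v(h_t)+\eta$. This bound does not depend on the experiment, and $\eta$ was arbitrary. Q.E.D.

No 1-generic sequence is recursive. However, Kurtz (1981) and Kautz (1991) showed that one can be computed from coin tosses. The following form of their result is included for completeness. The proof is the "fireworks" argument, as presented by Rumyantsev and Shen (2014).

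LEMMA 5.3. *For each $\varepsilon>0$, some coin-tossing algorithm prints an infinite sequence with probability at least $1-\varepsilon$, and every infinite sequence it prints is 1-generic.*

PROOF. Let $S_1,S_2,\ldots$ be the r.e. subsets of $I^*$. Choose independent numbers $n_k$, with $n_k$ uniform on $\{1,\ldots,N_k\}$, where $N_k\ge2^k/\varepsilon$ is a power of two. Let $x$ denote the string printed so far. Visit the indices in a fixed order in which each occurs infinitely often. On a visit to an index $k$ which has not been retired, do the following.

1. If $k$ has no mark, or if an extension of its latest mark has by now been enumerated in $S_k$, make the present $x$ a new mark of $k$.
2. If this has produced the $n_k$th mark of $k$, search $S_k$ for an extension of $x$. When one is found, extend $x$ to it and retire $k$.

End every visit by printing 0 and advancing the enumerations.

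Suppose every search ends. If $k$ is retired, the sequence has a prefix in $S_k$. Otherwise $k$ has a last mark, and this mark has no extension in $S_k$. So the sequence is 1-generic.

Now fix all the random numbers except $n_k$. Suppose the value $n_k=n$ leads to an endless search in $S_k$. Then the $n$th mark of $k$ has no extension in $S_k$. With any larger value, the computation is the same until that mark is made. After it, $k$ receives no further mark and starts no search. Hence at most one value of $n_k$ leads to an endless search in $S_k$. The probability of any endless search is at most $\sum_k 1/N_k\le\varepsilon$. Q.E.D.

The guesses are made by enumeration with a likelihood test, a familiar method in the passive case (compare Vitányi and Chater, 2017). Given recursive boxes $b_1,b_2,\ldots$, call the pair $(j,k)$ *refuted* on a run if

$$b_j(h_s)<2^{-k-n}\,b_n(h_s)\quad\text{for some } n,s.$$

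Given approximations to the $b_n$, the refuted pairs can be enumerated as the run proceeds. At each time, guess $b_j$ for the first pair $(j,k)$, in a fixed listing, not yet found to be refuted.

LEMMA 5.4. *Let $b$ be recursive, and suppose some $b_m$ satisfies $b_m(h)\ge b(h)/2$ for all $h$. Under a 1-generic strategy, these guesses almost surely settle on a box satisfying (2.1).*

PROOF. The sum $\sum_n2^{-n}b_n(h_t)/b(h_t)$ is a nonnegative supermartingale. Almost surely it is bounded by $2^{k-1}$ for some $k$, and then $(m,k)$ is not refuted. So the guesses settle on the first unrefuted pair $(j,k')$. For all $t$,

$$b_j(h_t)\ge2^{-k'-m-1}\,b(h_t).$$

This excludes the first alternative of Theorem 5.2. Q.E.D.

PROOF OF THEOREM 3.1. Before the $t$th input, run the algorithm of Lemma 5.3 until it has printed a table of depth $t$, and follow that table. The learner stalls exactly when the printed sequence is finite. The sequence is independent of the box, so conditionally on any infinite printed sequence, Lemma 5.4 applies. Q.E.D.

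## 6. THE WEAKNESS OF CAUTION

The negative results rest on the box which always outputs 1. A learner which never stalls on this box produces its inputs with a computable distribution. After each string, one can then compute a continuation which the learner is very unlikely to try. A second box can treat these continuations as passwords, and output 0 only on receiving one.

It might seem that the second box must be as powerful as the learner. But it can require each password to be followed by the computation which produced it. It then has only to find mistakes in a written computation, and a nondeterministic pushdown automaton can do this. That is why context-free boxes already require the full resources of Theorem 3.3.

## 7. LEARNING TIME

A deterministic box which can be restarted is an informant. This Section bounds what is lost when restarts are forbidden.

A *question* assigns a point $\theta(b,h)$ of a pseudometric space to each box $b$ of a class $C$ and each history $h$. One example is $b_h$ itself, with the distance $D$. Another is the greatest expected reward obtainable in the next $\ell$ steps.

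Say that $K$ *restarts answer the question within* $\delta$ if there is a procedure of the following kind. Given $h$, it adaptively performs $K$ experiments, each on a fresh copy of $b_h$. With probability at least $8/9$, it returns a point within $\delta$ of $\theta(b,h)$. This must hold whenever $b\in C$ and $b(h)>0$.

The learner without restarts works in rounds, each consisting of a guess and one experiment. A guess is *wrong* if it is more than $3\delta$ from $\theta(b,h)$ for the present history $h$. The learner uses an auxiliary box $q$ as a predictor.

THEOREM 7.1. *Suppose $K$ restarts answer a question within $\delta$. For every box $q$ there is a learner without restarts having the following property. If $b\in C$, and $b(h)\le e^R q(h)$ for all histories reachable within $T$ rounds, then the expected number of wrong guesses in those rounds is at most $729KR+1$.*

*In particular, if $C$ is countable and has positive weights $w_b$ summing to 1, the expected number of wrong guesses in the entire infinite run is at most*

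$$729\,K\ln(1/w_b)+1.$$

Nothing is assumed about the ability of the box to return to an earlier state. The learner is effective whenever the procedure, $q$ and comparisons of distances are.

Running an algorithm against a reference model and bounding the Hellinger distance is the method of the decision-estimation lower bounds of Foster *et al.* (2021) and Foster, Golowich and Han (2023); see also Chen, Mei and Bai (2022). Those papers restart the environment for every experiment. Hegedüs (1995) has a related argument for informants. The observation used here is that the simulation can serve as the learner, and that the resulting learner never needs the same state twice.

PROOF. In round $r$, with history $h$, the learner acts as follows.

1. It simulates the procedure $\lceil36\ln(r+1)\rceil$ times on $q_h$. It guesses an answer lying within $2\delta$ of more than half of the answers, or any answer if there is none such.
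2. It simulates the procedure once more on $q_h$, obtaining experiments $e_1,\ldots,e_K$. It performs one of them, chosen uniformly, on the real box.

Call the round *bad* if a simulated answer is more than $\delta$ from $\theta(b,h)$ with probability greater than $1/3$. In any other round, Hoeffding's inequality shows that more than half of the answers are within $\delta$, except with probability at most $(r+1)^{-2}$. In that event a suitable guess exists, and every suitable guess is within $3\delta$. These rounds contribute less than one expected wrong guess in all.

Consider a bad round. Put

$$H(e)=1-\sum_y\sqrt{b_h^e(y)\,q_h^e(y)},\qquad X=\sum_{k=1}^K H(e_k),\qquad \gamma=\frac1{162}.$$

For the analysis, modify the procedure so that it quits without an answer just before any experiment which would take the running sum of $H$ above $\gamma$. On $q_h$ it quits with probability at most $EX/\gamma$.

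Fix its coins, and compare its transcripts on $b_h$ and $q_h$. The *affinity* of two distributions $P,Q$ is $\sum\sqrt{PQ}$. If an allowance $a$ remains, the affinity of the remaining transcripts is at least $1-a$. This follows by backward induction, since a next experiment with $H=x\le a$ gives affinity at least

$$(1-x)(1-a+x)\ge1-a.$$

The complete transcripts therefore have total variation distance at most $\sqrt{1-(1-\gamma)^2}\le1/9$. The same holds after averaging over the coins.

The modified procedure returns an answer more than $\delta$ away with probability at most $1/9$ on $b_h$, hence at most $2/9$ on $q_h$. Since the round is bad,

$$\frac13<\frac29+162\,EX,\qquad\text{so}\qquad EX>\frac1{1458}.$$

When $e$ is performed on the real box, the expected increase of $\ln(b(h)/q(h))$ is the Kullback–Leibler divergence of $b_h^e$ from $q_h^e$. By Jensen's inequality, this is at least $-2\ln(1-H(e))\ge2H(e)$. Thus the expected increase is nonnegative in every round, and at least $1/(729K)$ in a bad round.

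The logarithm starts at 0 and never exceeds $R$. It is integrable because $E[q(h)/b(h)]\le1$. So the expected number of bad rounds is at most $729KR$. For the last assertion take $q(h)=\sum_b w_b\,b(h)$. Q.E.D.

THEOREM 7.2. *Let $K$ be a positive multiple of 128. For every $m$ there are $2^m$ boxes and a question which $K$ restarts answer with one-step experiments, such that every learner using one-step experiments without restarts makes at least $Km/512$ expected wrong guesses on some box.*

PROOF. Put $\beta=2/\sqrt K$ and $\delta=\beta/4$. The boxes are indexed by $s\in\{-1,1\}^m$ and ignore their inputs. Their outputs are independent bits. The probability of 1 is $1/2+s_j\beta$ during the $j$th stretch of $K$ steps, and $1/2$ after the last stretch. The question is the probability that the next output is 1.

By Chebyshev's inequality, the majority of $K$ restarts gives the present sign with probability at least $15/16$.

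Without restarts, choose $s$ uniformly. A guess which is not wrong determines the present sign. The divergence between the two signs is at most $16\beta^2=64/K$ per output. During the first $K/128$ steps of a stretch, Pinsker's inequality therefore bounds the total variation distance between them by $1/2$. Each guess made then is wrong with probability at least $1/4$. Sum over the $m$ stretches. Q.E.D.

## 8. INDUCTIVE INFERENCE

A theory which survives every test actually made may still be wrong about the tests not made. Theorem 5.2 shows that a machine can choose its tests so that, in the limit, this does not happen. By Theorem 3.2, it must accept some chance of searching forever for a test which does not exist.

Two limitations should be stated. Theorem 3.1 concerns computability and gives no bound on computing time. Also, like Gold's weak identification, it does not protect the box: the experiment may destroy the behavior one hoped to study. What the learner comes to know is everything the box can still do.

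## REFERENCES

ADLEMAN, L. M., AND BLUM, M. (1991). Inductive inference and unsolvability. *J. Symb. Logic* **56**, 891–900.

BLACKWELL, D., AND DUBINS, L. (1962). Merging of opinions with increasing information. *Ann. Math. Statist.* **33**, 882–886.

CHEN, F., MEI, S., AND BAI, Y. (2022). Unified algorithms for RL with decision-estimation coefficients. arXiv:2209.11745.

COHEN, M. K., CATT, E., AND HUTTER, M. (2019). A strongly asymptotically optimal agent in general environments. arXiv:1903.01021.

COOPER, S. B. (1973). Minimal degrees and the jump operator. *J. Symb. Logic* **38**, 249–271.

FOSTER, D. J., GOLOWICH, N., AND HAN, Y. (2023). Tight guarantees for interactive decision making with the decision-estimation coefficient. *Proc. COLT*.

FOSTER, D. J., KAKADE, S. M., QIAN, J., AND RAKHLIN, A. (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.

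GOLD, E. M. (1965). Limiting recursion. *J. Symb. Logic* **30**, 28–48.

GOLD, E. M. (1967). Language identification in the limit. *Information and Control* **10**, 447–474.

HARTMANIS, J. (1967). Context-free languages and Turing machine computations. *Proc. Symp. Appl. Math.* **19**, 42–51.

HEGEDÜS, T. (1995). Generalized teaching dimensions and the query complexity of learning. *Proc. COLT*.

JOCKUSCH, C. G. (1980). Degrees of generic sets. *In* "Recursion Theory: Its Generalisations and Applications." Cambridge Univ. Press.

KAUTZ, S. M. (1991). "Degrees of Random Sets." Thesis, Cornell University.

KURTZ, S. A. (1981). "Randomness and Genericity in the Degrees of Unsolvability." Thesis, University of Illinois.

LEIKE, J., AND HUTTER, M. (2015). On the computability of Solomonoff induction and knowledge-seeking. arXiv:1507.04124.

MARTIN, D. A. (1966). Classes of recursively enumerable sets and degrees of unsolvability. *Z. Math. Logik Grundlagen Math.* **12**, 295–310.

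ORSEAU, L., LATTIMORE, T., AND HUTTER, M. (2013). Universal knowledge-seeking agents for stochastic environments. *Proc. ALT*, 158–172.

PAPAZOV, H., AND FLAMMARION, N. (2025). Learning algorithms in the limit. *Proc. COLT*.

PITT, L. (1989). Probabilistic inductive inference. *J. ACM* **36**, 383–433.

RIVEST, R. L., AND SCHAPIRE, R. E. (1993). Inference of finite automata using homing sequences. *Information and Computation* **103**, 299–347.

RUMYANTSEV, A., AND SHEN, A. (2014). Probabilistic constructions of computable objects and a computable version of Lovász local lemma. *Fund. Inform.* **132**, 1–14.

SÉNIZERGUES, G. (2001). L(A) = L(B)? Decidability results from complete formal systems. *Theoret. Comput. Sci.* **251**, 1–166.

SUSSMANN, H. J. (1979). Single-input observability of continuous-time systems. *Math. Systems Theory* **12**, 371–393.

VITÁNYI, P. M. B., AND CHATER, N. (2017). Identification of probabilities. *J. Math. Psychology* **76**, 13–24.

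## APPENDIX I. PROOFS OF THE REMAINING IDENTIFICATION RESULTS

The first lemma adapts the invalid computations of Hartmanis (1967).

LEMMA I.1. *For every r.e. set $S\subseteq I^*$ there is a set $V$ with context-free complement such that every word of $V$ has a prefix in $S$, and every word of $S$ has an extension in $V$.*

PROOF. Take a deterministic Turing machine with a one-way infinite tape which accepts $S$. Write a configuration as a tape word with the state attached to the scanned cell. Code the $p$th symbol of the configuration alphabet, including a separator $\#$, by $0^p1$, where $p\ge1$. Let $V$ consist of the words

$$u\;11\;\operatorname{code}(\#C_0\#C_1\#\cdots\#C_n\#).$$

Here $C_0,\ldots,C_n$ is an accepting computation on $u$, with all configurations padded to a common length and ending in an unscanned blank. The two prefix properties are immediate.

The displayed 11 is the last occurrence of 11 in the word, so the decomposition is unique. A finite automaton can check the format, including that $C_n$ is accepting. A correctly formatted word is outside $V$ exactly when one of the following occurs:

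1. $C_0$ is not a padded initial configuration for $u$.
2. Two consecutive configurations have different lengths.
3. Some cell of $C_{k+1}$ does not follow from the corresponding cell of $C_k$ and its neighbors.

Each fault is witnessed locally, or by two positions equally far from the beginnings of their respective words. A pushdown automaton guesses the positions and compares the distances on its stack. Hence the complement of $V$ is context-free. Q.E.D.

Let $\mathbf 1$ denote the box of $I^*$.

PROOF OF THEOREM 3.2. Let $\mu(u)$ be the probability that the learner's inputs to $\mathbf 1$ begin with $u$. It can be effectively approximated from below. The learner almost surely does not stall, so these probabilities sum to 1 at each length. Hence $\mu$ is computable.

For the $n$th string of $I^*$, $n\ge1$, effectively find an extension with $\mu<\eta2^{-n-1}$. One exists because $|I|\ge2$. Let $S$ be the set of these extensions, and take $V$ from Lemma I.1. Choose $m>2/\eta$. For $1\le j\le m$, let $L_j$ be the complement of $VI^j$. It is context-free, being the union of $(I^*\setminus V)I^j$ and a finite set.

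With probability greater than $1-\eta/2$, the coins produce on $\mathbf 1$ an infinite input sequence $x$ with no prefix in $S$. Fix such coins. No prefix of $x$ is in $V$ or in any $VI^j$. So the learner has the same run on the boxes of all the $L_j$.

Let $u$ be a prefix of $x$. Some word of $V$ extends $u$; let $d$ be the least length of such a word. Since no prefix of $u$ is in $V$, the shortest word of $VI^j$ extending $u$ has length $d+j$. The $m$ boxes therefore have pairwise different futures after every $u$, and the run succeeds for at most one of them.

The average success probability over $j$ is thus less than $\eta/2+1/m<\eta$. Finally, a learner which always succeeds with probability one stalls with probability zero, which gives the last assertion. Q.E.D.

PROOF OF THEOREM 3.3. Lemma 5.4 gives (3) ⇒ (2). The context-free boxes are enumerable, so (2) ⇒ (1).

Assume (1), and let $x$ be the learner's input sequence on $\mathbf 1$. It is infinite and recursive in $A$. Suppose it is not 1-generic. Then some r.e. set $S$ contains no prefix of $x$ but contains an extension of every prefix. Take $V$ from Lemma I.1. The box of the complement of $V$ outputs only 1 along $x$, so the learner has the same run on it as on $\mathbf 1$. Yet after every prefix of $x$ it can be made to output 0. The run cannot succeed for both boxes. This proves (3).

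It remains to treat the class of all recursive boxes.

*Sufficiency.* Let $A$ be high and compute a 1-generic sequence. By Martin's theorem, $A$ computes a function $f$ which eventually exceeds every recursive function. Define a box $b_{n,c}$ as follows. At a history of length $t$, follow machine $n$ provided that, for every $s\le t$, this machine returns a rational distribution within $f(s)+c$ steps on all $(h,i)$ with $|h|=s$. Otherwise output 0.

These boxes are uniformly recursive in $A$. Each is itself recursive, being given either by machine $n$ or by a finite table. With $A$, a program for each can be found in the limit. They include every box whose probabilities are rationals given by a recursive function.

Let $b$ be any recursive box. At histories of length $t$, approximate its probabilities from above by rationals, with total error at most $2^{-t-2}$, and normalize. The resulting box is in the list. It gives each history at least half the probability $b(h)$, because $\prod_{t\ge0}(1+2^{-t-2})<2$. Lemma 5.4 now applies.

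*Necessity.* Condition (3) is necessary by the first part. To obtain highness, convert the learner into one for recursive binary sequences. Given the values of such a sequence $F$, simulate the learner on the box which outputs $F(t)$ at time $t$, whatever the input.

From the history and guess at time $s$, form a program $F_s$. It lists the first $s$ observed values. It then continues the guessed box from $h_s$ with inputs 0. At each step it estimates the probability of output 1 within $1/10$, and chooses 1 if the estimate exceeds $1/2$ and 0 otherwise.

Once the guess is final, $F_s$ is total. Once the distance in (2.1) is also below $1/4$, the guessed box gives probability greater than $3/4$ to every finite part of the true continuation, and so $F_s=F$.

Guess $F_s$, and reset $s$ to the present time whenever the box learner changes its guess or $F_s$ is found to have a wrong value. This identifies $F$ in the limit. By the theorem of Adleman and Blum, $A$ is high. Q.E.D.

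COROLLARY I.2. *No coin-tossing learner without an oracle identifies every recursive deterministic box with probability at least $2/3$.*

PROOF. Apply the conversion just given, and remove the coins by Pitt's theorem. This would identify all recursive binary sequences without an oracle, but the empty oracle is not high. Q.E.D.

The next entry of Table I is a direct consequence of Sénizergues's theorem.

THEOREM I.3. *The deterministic context-free boxes are identifiable without coins or oracle.*

PROOF. List the deterministic pushdown automata, and treat each pair in turn. If the input so far is $u$, decide whether the two agree on every $uw$ with $w$ nonempty. This is an equivalence problem for deterministic pushdown automata. If they disagree, find such a $w$ and apply it. Otherwise apply 0. Always guess the first automaton consistent with the outputs.

The guesses settle on an automaton which is consistent forever. When it was paired with the true automaton, no distinguishing word can have been applied. So the two agreed on all continuations from that time on. Q.E.D.

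The last entry combines genericity with observed running times, which Papazov and Flammarion (2025) used for identifying functions.

THEOREM I.4. *Let a deterministic box be computed by a machine which takes at most $T(u)$ steps on the input string $u$, where $T$ is an unknown recursive function. Suppose the learner is told $T(u)$ with each output. For each $\varepsilon>0$, one coin-tossing learner succeeds on every such box with probability at least $1-\varepsilon$, in the following sense: it settles on a machine which gives the correct output on every extension of some prefix of its input sequence.*

PROOF. Use the sequence $x$ of Lemma 5.3 directly as the inputs. Say that machine $n$ *fails* at a nonempty string $u$ if it does not give the correct output within $T(u)$ steps. Guess the first machine which has not failed on the inputs applied so far.

If $x$ is infinite, the guesses settle on a machine which fails at no prefix of $x$. The set of strings at which it fails is recursive. By 1-genericity, some prefix of $x$ has no extension in that set. Q.E.D.

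## APPENDIX II. TERMINOLOGY AND CITED THEOREMS

An oracle $A$ is *high* if $\emptyset''$ is recursive in its jump $A'$. A learner identifies a sequence *in the limit* if, on reading its values, it settles on a program for it. The proofs use four published theorems, in addition to standard facts of probability and automata theory.

1. An oracle is high if and only if it computes a function which eventually exceeds every total recursive function (Martin, 1966).
2. All recursive functions can be identified in the limit with oracle $A$ if and only if $A$ is high (Adleman and Blum, 1991). The same holds for binary sequences, by coding a function $F$ as $0^{F(1)}1\,0^{F(2)}1\cdots$.
3. If a coin-tossing learner identifies each function of a class in the limit with probability at least $2/3$, then a deterministic learner identifies the class (Pitt, 1989).
4. Equivalence of deterministic pushdown automata is decidable (Sénizergues, 2001).
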